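# EXPERIMENTERS NEED NOT RANDOMIZE, WHATEVER THEIR PRIOR

Claude

*Autonomous unpublished manuscript*

Kasy (2013) showed that for each prior some deterministic treatment assignment minimizes Bayesian risk. This paper removes the prior. Suppose that units are sampled at random from a population with a given atomless covariate distribution. For squared error loss and any linear estimator, every randomized design has a deterministic counterpart with exactly the same risk under every distribution of outcomes. Deterministic designs therefore also suffice for minimax risk, minimax regret, and ambiguity-averse criteria.

The result holds in finite samples, even if nature picks the outcome distribution after seeing the covariates of all but three units. For bounded continuous decision problems with nonlinear estimators it holds up to a uniformly small error, and two unseen units are enough. Both numbers are sharp.

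For the difference in means, complete randomization and common forms of rerandomization are strictly dominated by deterministic designs. One explicit design, which sorts the units and alternates treatments, is both Bayes and exactly minimax, and admits finite-sample confidence intervals without smoothness assumptions.

JEL Codes: C9, C44

## 1. INTRODUCTION

An experimenter draws a random sample, records covariates, and must decide whom to treat. Does she lose anything by doing without a coin?

Theorem 1 of Kasy (2013) says that she does not in two cases. The first is that she minimizes Bayesian risk, in which case the optimal assignment is also generically unique. The second is that she minimizes worst-case risk against a nature that observes the realization of her randomization device. In both cases the risk of a lottery is an average of the risks of its outcomes. Neither case answers the usual defense of randomization, which is that a coin nature cannot see protects against all priors at once. Kasy points out that mixing may be optimal against such an opponent. Later work confirmed this when the covariates of the sample are held fixed (Kallus, 2018, 2021; Banerjee et al., 2020).

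We show that in Kasy's sampling model the conclusion survives without either restriction. For every randomized design there is *one* deterministic design that has the same mean squared error under *every* distribution of outcomes given covariates. Deterministic designs thus form an essentially complete class. The deterministic design need not make any use of the order in which units are listed. Nature may know the design, and may inspect the covariates of all but three units before she moves.

We then extend the result to polynomial losses and, with an arbitrarily small uniform error, to general bounded continuous decision problems. We also show that several standard randomized designs can be strictly improved. Counterexamples show that the restrictions on the number of unseen units and on the loss function are needed, as is some knowledge of the covariate distribution for exact replication.

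The intuition is a count of dimensions. Mean squared error involves the outcomes of only two units at a time, whereas a design is a function of the covariates of all $n$ units. Fixing the entire risk function therefore leaves so much freedom that all assignment probabilities can be pushed to zero or one.

The elimination of randomization goes back to Dvoretzky et al. (1951), whose exact theorem concerns finitely many states of nature. Our set of states is infinite-dimensional, and we draw instead on the literature on zero-one functions with prescribed marginals (Arkin and Levin, 1972; Gutmann et al., 1991). The closest work in method is Chen et al. (2019), who purify stochastic mechanisms. Lemma 1 below is a variant of these results, and its extreme point argument comes from that literature. Our approximate construction borrows the idea of two-source randomness extraction (Chor and Goldreich, 1988); see also Aumann et al. (1983) on approximate purification in games. To our knowledge, the complete class theorem for experimental designs, its sharp thresholds, and the dominance results are new.

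Systematic assignment is an old idea (Student, 1938). Its advantages under convex correlograms were established by Cochran (1946) and Hájek (1959), and Jobson et al. (2024) propose alternation along a sorted covariate. We add guarantees for this design that hold for every regression function.

Section 2 gives two examples, and section 3 defines the decision problem. Section 4 states and proves the main theorem. Section 5 analyzes alternation. Section 6 contains the counterexamples, and section 7 treats inference.

Our notation follows Kasy (2013). Unit $i$ has covariates $X_i$, potential outcomes $Y_i^0,Y_i^1$, treatment $D_i$, and observed outcome $Y_i$. Dropping the subscript collects all units, and $\mathbf x,\mathbf d,\mathbf y$ are values of $X,D,Y$. We write $z_i=2D_i-1$. Subvectors are denoted $\mathbf x_S$, and $\mathbf x_{-i}$ omits unit $i$. All sets and functions are Borel measurable.

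## 2. MOTIVATING EXAMPLES

Suppose first that the experimenter treats the first $n/2$ rows of her data set. Under i.i.d. sampling this rule has the risk of complete randomization, since the order of the rows serves as a coin. The protection disappears if somebody sorts the file. We will therefore look for *anonymous* rules, which ignore the order of the rows.

Suppose next that $n$ units are drawn without replacement from a known frame of $N$ units. A design specifies a distribution over assignments for each of the $\binom Nn$ unordered samples. The mean squared error of a linear estimator is a quadratic polynomial in the $2N$ outcome means, plus a linear function of the $2N$ outcome variances. It is thus described by $J=\binom{2N+2}{2}+2N$ coefficients, each linear in the design.

The designs sharing these coefficients form a polytope, defined by nonnegativity and $J+\binom Nn$ equations. A vertex has at most that many positive coordinates, so it randomizes on at most $J$ samples. For $N=1000$ and $n=100$, this is about two million samples out of more than $10^{139}$. In general we are comparing order $N^2$ with order $N^n$. This suggests that with continuous covariates the coin can be dropped altogether once $n\ge3$.

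## 3. THE SETUP

**Assumption 1 (Sampling)** *The triples $(X_i,Y_i^0,Y_i^1)$, $i=1,\dots,n$, are i.i.d. The distribution $P$ of $X_i\in\mathbb R^p$ has no atoms. The conditional distribution of $(Y_i^0,Y_i^1)$ given $X_i$ is an unknown Markov kernel $\theta$. Given $X$, the assignment $D$ is independent of the potential outcomes, and $Y_i=Y_i^{D_i}$.*

One continuously distributed covariate is enough to make $P$ atomless. Let $f^d(x)$ and $\sigma_d^2(x)$ be the mean and variance of $Y_i^d$ given $X_i=x$. The estimand is
$$\beta=\frac1n\sum_i\big(f^1(X_i)-f^0(X_i)\big).$$
An estimator $\widehat\beta(Y,X,D)$ and a loss function $L$ are given.

**Definition 1 (Designs)**

1. *A design $\rho$ specifies the probabilities $\rho(\mathbf d|\mathbf x)$ of $D=\mathbf d$ given $X=\mathbf x$. It is deterministic if $D=\delta(X)$ for a function $\delta$.*
2. *A deterministic design $\delta$ is a selection of $\rho$ if $\rho(\delta(\mathbf x)|\mathbf x)>0$ for all $\mathbf x$.*
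3. *A design is anonymous if $\rho(\tau\mathbf d|\tau\mathbf x)=\rho(\mathbf d|\mathbf x)$ for every permutation $\tau$ of the units and every $\mathbf x$ with distinct entries.*
4. *Let $n\ge 4$ and $P(A)>0$. A design shuffles on $A$ if there are $\eta>0$, $\mathbf e\in\{0,1\}^{n-4}$, and a set $B$ with $P^{n-4}(B)>0$ such that $\rho((\mathbf c,\mathbf e)|\mathbf x)\ge\eta$ for all $\mathbf x\in A^4\times B$ and all six $\mathbf c\in\{0,1\}^4$ with two ones.*

A selection obeys every budget or balance constraint that $\rho$ obeys. Complete randomization with at least two units in each arm shuffles on $\mathbb R^p$. So does the design that picks the best of a fixed number of such draws, since all the draws may coincide. Rerandomization until a fixed norm of the difference in covariate means falls below a positive threshold shuffles on every sufficiently small ball of positive probability.

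**Definition 2 (Risk)** *Let $r(\mathbf d,\mathbf x,\theta)$ be the expectation of $L(\widehat\beta,\beta)$ when $X=\mathbf x$, $D=\mathbf d$, and potential outcomes are drawn independently from $\theta(\cdot|x_i)$. Split the units into a seen set $S$ and a hidden set $H$, and let $k=|H|$. The risk of $\rho$ given $\mathbf x_S$ is*
$$R(\rho,\theta|\mathbf x_S)=\int\sum_{\mathbf d}\rho(\mathbf d|\mathbf x)\,r(\mathbf d,\mathbf x,\theta)\,dP^k(\mathbf x_H).$$
*For $S=\emptyset$ we write $R(\rho,\theta)$.*

The experimenter always observes all covariates. The set $S$ describes what nature observes before choosing $\theta$. Integrating $R(\rho,\theta)$ against a prior gives Kasy's Bayesian average risk.

We consider two classes of decision problems.

**Assumption 2 (Polynomial loss, linear estimator)** *$L=\ell(\widehat\beta-\beta)$ for a nonnegative polynomial $\ell$ of degree $q\ge2$, and*
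$$\widehat\beta=w_0(X,D)+\sum_iw_i(X,D)Y_i$$
*with arbitrary real-valued weights. $\Theta$ consists of all $\theta$ for which $m_\theta(x)=E[|Y_i^0|^q+|Y_i^1|^q\mid X_i=x]$ is everywhere finite and $P$-integrable.*

With $q=2$, these are the loss and the estimators of assumptions 6 and 7 in Kasy (2013). The weights may be unbounded, and risk may be infinite.

**Assumption 3 (General loss and estimator)** *Outcomes lie in a compact set $\mathcal Y\subset\mathbb R$ of diameter $c$, and $\Theta$ consists of all kernels into $\mathcal Y^2$. The function $L(\widehat\beta(\mathbf y,\mathbf x,\mathbf d),b)$, for $(\mathbf y,b)\in\mathcal Y^n\times[-c,c]$, is bounded, and it is continuous in $(\mathbf y,b)$ for each $(\mathbf x,\mathbf d)$.*

If $\mathcal Y$ is finite, continuity in $\mathbf y$ is automatic. Assumption 3 then covers, for instance, the regret of an arbitrary treatment choice rule.

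## 4. PRIOR-FREE OPTIMALITY OF NON-RANDOMIZED DESIGNS

In each claim of the following theorem, the deterministic design is chosen before $\theta$.

**Theorem 1 (Deterministic designs are essentially complete)** *Let assumption 1 hold, and let $\rho$ be any design.*

1. *Under assumption 2, there is a selection $\delta$ of $\rho$ such that, for every $S$ with $k>q$ and every $\mathbf x_S$ outside a null set,*
$$R(\delta,\theta|\mathbf x_S)=R(\rho,\theta|\mathbf x_S)\quad\text{for all }\theta\in\Theta.\tag{1}$$
*In particular, $\delta$ and $\rho$ have the same risk function if $n>q$.*

2. *There are selections $\delta_1,\delta_2,\dots$ of $\rho$, not depending on the loss or the estimator, such that under assumption 3, for every $S$ with $k\ge2$ and every $\mathbf x_S$,*
$$\sup_{\theta\in\Theta}\big|R(\delta_N,\theta|\mathbf x_S)-R(\rho,\theta|\mathbf x_S)\big|\to0\quad\text{as }N\to\infty.\tag{2}$$

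3. *Consider squared error loss and the difference in means. Suppose that $\rho$ has fixed group sizes $n_1,n_0$ and shuffles on $A$. Then there is an anonymous deterministic design $\delta$ with the same group sizes such that*
$$R(\delta,\theta)\le R(\rho,\theta)$$
*for all $\theta$ with finite second moments. The inequality is strict unless $f^1/n_1+f^0/n_0$ is almost surely constant on $A$.*

*If $\rho$ is anonymous, the selections in claims 1 and 2 can be taken to be anonymous.*

The sample size is fixed throughout; in (2) only the design changes. The proof uses two lemmas. The first removes randomization while preserving integrals over each single unit.

**Lemma 1 (Purification)** *Let $B\subset(\mathbb R^p)^n$, and let $a_1,\dots,a_J$ be bounded functions on $B\times\{0,1\}^n$. There is a selection $\delta$ of $\rho$ on $B$ such that, for all $i,j$ and almost every $\mathbf x_{-i}$,*
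$$\int\mathbf 1_B(\mathbf x)\Big[a_j(\mathbf x,\delta(\mathbf x))-\sum_{\mathbf d}\rho(\mathbf d|\mathbf x)a_j(\mathbf x,\mathbf d)\Big]dP(x_i)=0.\tag{3}$$

**Proof:** Every atomless probability on a standard Borel space is Borel isomorphic to Lebesgue measure on $[0,1]$ (Kechris, 1995, theorem 17.41). We may thus take $P$ to be Lebesgue measure, and $B$ to have positive measure.

Let $\mathcal K$ be the set of designs $\rho'$ on $B$ that vanish where $\rho$ does and satisfy (3) with $\sum_{\mathbf d}\rho'(\mathbf d|\mathbf x)a_j(\mathbf x,\mathbf d)$ in place of the first term. This set contains $\rho$, and it is convex, closed, and bounded in $L^2(B)^{2^n}$. It is therefore weakly compact, and has an extreme point $\rho^*$ by the Krein–Milman theorem.

Suppose that $\rho^*$ is not almost everywhere a point mass. Then there are $\mathbf d\ne\mathbf d'$, $\eta>0$, and a set $G\subset B$ of positive measure on which $\rho^*$ gives both assignments probability at least $\eta$. Put $c_j=a_j(\cdot,\mathbf d)-a_j(\cdot,\mathbf d')$ and $M=nJ+1$.

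By the Lebesgue density theorem, there is a half-open cube, of side $Ms$ say, in which the complement of $G$ has measure less than $s^n$. Let $Q$ be its lowest corner subcube of side $s$, and let $\Gamma=\{0,s,\dots,(M-1)s\}^n$. The translates of $Q$ by $\Gamma$ tile the cube. Hence
$$Q_0=\{\mathbf t\in Q:\ \mathbf t+\Gamma\subset G\}$$
has positive measure.

For $\mathbf t\in Q_0$, we seek values of a function $h$ on the grid $\mathbf t+\Gamma$ such that every $hc_j$ sums to zero along every axis-parallel line of the grid. This is a homogeneous linear system with $nJM^{n-1}$ equations and $M^n$ unknowns, so it has a nonzero solution. To choose one measurably in $\mathbf t$, project the standard basis vectors onto the solution space, take the first nonzero projection, and scale it to unit length. Set $h=0$ outside $Q_0+\Gamma$.

Then $|h|\le1$, $h$ is supported in $G$, and $h\ne0$ in $L^2$. Moreover $\int hc_j\,dx_i=0$ for all $i,j,\mathbf x_{-i}$, since this is an integral over $t_i$ of line sums. Moving probability $\eta h$ from $\mathbf d'$ to $\mathbf d$, or in the opposite direction, gives two distinct elements of $\mathcal K$ with midpoint $\rho^*$. This contradicts extremality. Hence $\rho^*$ is deterministic, and a change on a null set makes it a selection everywhere on $B$. □

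The second lemma is the source of the strict gains.

**Lemma 2 (Alternating sums)** *Let $n\ge4$ be even. Let $(V_i,G_i)$, $i\le n$, be i.i.d. pairs, where $V_i$ has a continuous distribution function $F$ and $EG_i^2<\infty$. Let $z_i=(-1)^{\operatorname{rank}(V_i)}$, and let $\widehat\gamma_j$ be the Fourier coefficients on $[0,1]$ of*
$$\gamma(t)=E[G_i\mid F(V_i)=t]-EG_i.$$
*Then*
$$E\Big(\sum_iz_iG_i\Big)^2=n\operatorname{Var}(G_1)-n(n-1)\sum_{j\ne0}\kappa_{n,j}|\widehat\gamma_j|^2,\tag{4}$$
*where $\kappa_{n,j}=\int_0^1(1-2t)^{n-2}\cos(2\pi jt)\,dt>0$. For signs that sum to zero and are independent of the data, the left side equals $n\operatorname{Var}(G_1)$.*

**Proof:** As the signs sum to zero, we may assume $EG_i=0$. The last statement is then immediate.

The variables $T_i=F(V_i)$ are uniform. We have $z_1z_2=-(-1)^K$, where $K$ counts the units ranked between units 1 and 2. Given the data of these two units, $K$ is binomial with parameters $n-2$ and $|T_1-T_2|$. With $\kappa(t)=(1-2t)^{n-2}$, this gives
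$$E[z_1z_2G_1G_2]=-\iint\kappa(|s-t|)\gamma(s)\gamma(t)\,ds\,dt.$$
Since $n$ is even, $\kappa(t)=\kappa(1-t)$. Thus $\kappa(|s-t|)$ is the 1-periodic extension of $\kappa$ evaluated at $s-t$, and Parseval's identity yields (4). Two integrations by parts give
$$\kappa_{n,j}=\frac1{(2\pi j)^2}\int_0^1\kappa''(t)\big(1-\cos(2\pi jt)\big)\,dt,$$
which is positive because $\kappa''>0$ almost everywhere. □

**Proof of theorem 1:**

*Claim 1.* Let $a_1,\dots,a_J$ list all products of an indicator $\mathbf 1(\mathbf d=\mathbf e)$, $\mathbf e\in\{0,1\}^n$, with a monomial of degree at most $q$ in $w_0,\dots,w_n$. Expand the loss and use the independence of outcomes across units. This writes $r(\mathbf d,\mathbf x,\theta)$ as a finite linear combination of terms
$$a_j(\mathbf x,\mathbf d)\prod_{i\in T}b_i(x_i),\qquad|T|\le q.\tag{5}$$
Each $b_i(x)$ has the form $E[(Y_i^e)^\alpha|X_i=x]\,(f^1(x)-f^0(x))^{\alpha'}$ with $\alpha+\alpha'\le q$. By Jensen's inequality $|b_i|\le2^q(1+m_\theta)$, so $b_i$ is finite and integrable. The $a_j$ do not depend on $\theta$.

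Partition the covariate matrices into the sets
$$B_l=\{\mathbf x:\ l-1\le\max_{j,\mathbf d}|a_j(\mathbf x,\mathbf d)|<l\},\qquad l=1,2,\dots,$$
and define $\delta$ by applying lemma 1 on each of them. Fix $S$ with $k>q$. By Fubini's theorem, for $\mathbf x_S$ outside a null set, (3) holds for all $l$, all $j$, all $i\in H$, and almost every $\mathbf x_{H\setminus\{i\}}$. This null set does not involve $\theta$.

Take such an $\mathbf x_S$ and any $\theta\in\Theta$. Each term (5), multiplied by $\mathbf 1_{B_l}$, is integrable in $\mathbf x_H$. Because $k>q$, there is a unit $i\in H\setminus T$. Integrating over $x_i$ first and using (3), we find that the term has the same integral under $\delta$ as under $\rho$. The contribution of $B_l$ to the risk is therefore the same for both designs. These contributions are nonnegative, and summing over $l$ proves (1).

Now let $\rho$ be anonymous. Enlarge the list by all functions $a_j(\tau\mathbf x,\tau\mathbf d)$, which makes each $B_l$ permutation invariant. Let $O$ be the set of $\mathbf x$ whose entries are strictly increasing in lexicographic order. Apply lemma 1 on each $B_l\cap O$, and put $\delta(\tau\mathbf x)=\tau\delta(\mathbf x)$ for $\mathbf x\in O$. A change of variables gives (3) on every $B_l\cap\tau O$. Ties have probability zero, and we use any selection there. Then (3) holds on $B_l$, and the preceding argument applies.

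*Claim 2.* Choose $v:\mathbb R^p\to\mathbb R$ such that $v(X_i)$ has a Lebesgue density $\varphi$. The isomorphism used in lemma 1 is one such function. Define
$$U_N(\mathbf x)=N\sum_{i<j}v(x_i)v(x_j)\ \bmod 1.\tag{6}$$
Sort the units lexicographically by covariates, breaking ties by index, and list the assignments of the sorted units in a fixed order. In this order, cut $[0,1)$ into half-open intervals of lengths $\rho(\mathbf d|\mathbf x)$. Let $\delta_N(\mathbf x)$ be the assignment whose interval contains $U_N(\mathbf x)$. This is a selection, and it is anonymous if $\rho$ is.

Fix $\mathbf x_S$, so that expectations are over $X_H$. Call a uniformly bounded sequence of functions $\psi_N(\mathbf x_H)$ *negligible* if
$$\sup_{0\le b_i\le1}\Big|E\Big[\psi_N(X_H)\prod_{i\in H}b_i(X_i)\Big]\Big|\to0.$$
By linearity, the same then holds over complex $b_i$ with any fixed bound. Multiplying a negligible sequence by a fixed bounded function leaves it negligible, because that function can be approximated in $L^1$ by linear combinations of indicators of product sets. We proceed in three steps.

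(i) *With $\chi(t)=\exp(2\pi\mathrm it)$, the sequence $\chi(mU_N)$ is negligible for each integer $m\ne0$.* Condition on all but two hidden units, and absorb into $b_1,b_2$ the factors involving only one of these two. After conditioning on their values of $v$, it suffices to bound
$$\iint\chi(mNst)\,b_1(s)b_2(t)\,\varphi(s)\varphi(t)\,ds\,dt$$
uniformly over $|b_1|,|b_2|\le1$. Replacing $\varphi$ by $\min(\varphi,K)$ changes the integral by at most $2\int(\varphi-K)_+$. Since $\int\min(\varphi,K)^2\le K$, the Cauchy–Schwarz inequality and Plancherel's theorem bound the new integral by $K|mN|^{-1/2}$. Let $N\to\infty$ and then $K\to\infty$.

(ii) *For any function $F(\mathbf x_H)\in[0,1]$, the sequence $\mathbf 1(U_N<F)-F$ is negligible.* Fix an integer $M$. For $j=1,\dots,M$, choose real trigonometric polynomials with
$$p_j^-\le\mathbf 1_{[0,(j-1)/M)},\qquad p_j^+\ge\mathbf 1_{[0,j/M)}\qquad\text{on }[0,1),$$
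whose integrals are within $1/M$ of those of the indicators. Choose $j=j(\mathbf x_H)$ with $(j-1)/M\le F\le j/M$. Then
$$p_j^-(U_N)-\textstyle\int p_j^--\frac2M\ \le\ \mathbf 1(U_N<F)-F\ \le\ p_j^+(U_N)-\int p_j^++\frac2M.$$
The centered polynomials on both sides are finite sums of terms $c_m(\mathbf x_H)\chi(mU_N)$ with $m\ne0$ and $c_m$ bounded. They are negligible by (i). The test products lie in $[0,1]$ and $M$ is arbitrary, so (ii) follows.

Applying (ii) to the two endpoints of each interval shows that $\psi_{\mathbf d,N}=\mathbf 1(\delta_N=\mathbf d)-\rho(\mathbf d|\cdot)$ is negligible.

(iii) The difference of risks in (2) is $\sum_{\mathbf d}E[\psi_{\mathbf d,N}\,r(\mathbf d,X,\theta)]$. Fix $\mathbf d$ and $\epsilon>0$. The map $\mathbf x_H\mapsto L(\widehat\beta(\cdot,\mathbf x,\mathbf d),\cdot)$ is bounded and measurable into the separable space $C(\mathcal Y^n\times[-c,c])$, in which polynomials are dense. It can therefore be approximated, within $\epsilon$ in expected supremum norm, by a finite sum $\sum_l\mathbf 1_{G_l}(\mathbf x_H)\,p_l(\mathbf y,b)$ with polynomials $p_l$.

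Substitute $b=\beta$ in $p_l$ and average over outcomes. The result is a fixed finite linear combination of products $\prod_ib_i(x_i)$, where the $b_i$ depend on $\theta$ but are bounded uniformly in $\theta$. Since each $\mathbf 1_{G_l}\psi_{\mathbf d,N}$ is negligible and $|\psi_{\mathbf d,N}|\le1$,
$$\limsup_N\ \sup_\theta\big|E[\psi_{\mathbf d,N}\,r(\mathbf d,X,\theta)]\big|\le\epsilon.$$
This proves (2).

*Claim 3.* Let $v:\mathbb R^p\to\mathbb R$ be a Borel injection, and take $\eta,\mathbf e,B$ from definition 1. On $A^4\times B$, remove probability $\eta$ from each of the six assignments $(\mathbf c,\mathbf e)$. Add $3\eta$ to each of the two in which treatment alternates along the sorted values of $v(x_1),\dots,v(x_4)$. Call the resulting design $\tilde\rho$.

For these six assignments,
$$\widehat\beta-\beta=C+\sum_{i\le4}z_iG_i,\qquad G_i=\frac12\Big(\frac{Y_i^1}{n_1}+\frac{Y_i^0}{n_0}\Big),$$
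where $C$ depends on covariates and potential outcomes but not on $\mathbf c$. The removed and the added probabilities have equal totals, and both are symmetric under reversal of the four signs. Hence $C$ does not contribute to the change in risk.

Apply lemma 2 to four units drawn conditionally on $X_i\in A$. It gives
$$R(\rho,\theta)-R(\tilde\rho,\theta)=72\,\eta\,P(A)^4P^{n-4}(B)\sum_{j\ne0}\kappa_{4,j}|\widehat\gamma_j|^2.$$
Since $v$ is injective, the right side is positive unless $E[G_i|X_i]$ is almost surely constant on $A$.

Finally, average $\tilde\rho$ over all relabelings of the units. This makes it anonymous, and leaves its risk unchanged because the units are i.i.d. and the estimator is symmetric. Claim 1, with $n\ge4>q=2$, now provides $\delta$. □

**Corollary 1 (Minimax risk when nature cannot see the coin)** *Let assumption 1 hold. Fix $S$, $\mathbf x_S$, and any nonempty $\Theta_0\subset\Theta$. Under assumption 2 with $k>q$, or under assumption 3 with $k\ge2$,*
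$$\inf_{\delta\text{ deterministic}}\ \sup_{\theta\in\Theta_0}R(\delta,\theta|\mathbf x_S)=\inf_\rho\ \sup_{\theta\in\Theta_0}R(\rho,\theta|\mathbf x_S).$$
*In the first case, consider any criterion that depends on the design only through $R(\rho,\cdot|\mathbf x_S)$. If it has an optimal design, it has a deterministic optimal design.*

**Proof:** The second case follows from (2). For the first, hold $\mathbf x_S$ fixed and run the proof of claim 1 in the $k$ hidden coordinates alone; lemma 1 uses nothing about the set of assignments except that it is finite. This gives (1) at the prescribed $\mathbf x_S$. □

**Remark:** The proofs of claims 1 and 2 also apply when the estimand is the population average treatment effect. This is a constant given $\theta$, so it adds no unit to the set $T$ in (5).

**Remark:** The designs in claims 1 and 3 depend on $P$, and their construction is not an algorithm. The design (6) is explicit. If some covariate has a density, we may use that covariate as $v$, and (6) then requires no knowledge of $P$, although the speed of convergence in (2) may depend on it.

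### 4.1. *Relation to the arguments for randomization*

Wu (1981), Li (1983), and Bai (2023) prove *minimax* properties of randomization, and Kallus (2021) shows that a single partition can have a worst-case squared imbalance $n-1$ times that of complete randomization. Harshaw et al. (2024) study the resulting trade-off between balance and robustness. Hull (2026) and Sudijono et al. (2026) give sharp finite-population minimax results. In such analyses nature can attach outcomes to the particular units in the experiment, which corresponds to $k=0$. Theorem 1 does not contradict them. It shows that the advantage of randomization in mean squared error is exactly zero once three of the covariate vectors are unknown to nature, however large $n$ is.

Banerjee et al. (2020) derive a preference for randomization from *ambiguity aversion*, by combining a Bayesian criterion with a worst case for a given sample. Corollary 1 shows that no criterion based on the mean squared error function yields such a strict preference when $k\ge3$.

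Cytrynbaum (2026) evaluates risk over repeated samples, as we do, and obtains *minimax rates* with randomized designs. For each fixed covariate distribution, claim 1 gives deterministic designs with the same finite-sample mean squared errors.

Randomization also provides *exact tests* conditional on the sample, and protection against manipulation of covariates. Theorem 1 does not address these uses.

## 5. AN EXPLICIT BAYES AND MINIMAX DESIGN

We now consider a design that uses only ranks. Let $n\ge4$ be even, and let $V_i=v(X_i)$ be any scalar index with a continuous distribution function $F$. The design $\delta^{alt}$ treats the units for which $V_i$ has even rank. The design $\rho^{alt}$ forms the same two groups, and lets one coin decide which is treated. We write $\rho^{CR}$ for complete randomization with equal group sizes.

The loss is squared error, and the estimator is
$$\widehat\beta=\frac2n\sum_iz_iY_i,\tag{7}$$
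which is the difference in means whenever the groups have equal size. With $g=f^0+f^1$,
$$\widehat\beta-\beta=\frac1n\sum_iz_ig(X_i)+\frac2n\sum_iz_i\big(Y_i-f^{D_i}(X_i)\big).$$
For every design we thus have the familiar decomposition
$$R(\rho,\theta)=\frac1{n^2}E\Big(\sum_iz_ig(X_i)\Big)^2+\frac4{n^2}\sum_iE\,\sigma_{D_i}^2(X_i).\tag{8}$$

**Theorem 2 (Optimality of alternation)** *Let assumption 1 hold.*

1. *For every $\theta$ with finite second moments,*
$$R(\rho^{alt},\theta)=R(\rho^{CR},\theta)-\frac{n-1}n\sum_{j\ne0}\kappa_{n,j}|\widehat\gamma_j|^2,$$
*where $\gamma$ is defined as in lemma 2 for $G_i=g(X_i)$. The gain is positive unless $E[g(X_i)|V_i]$ is almost surely constant. The same formula holds for $\delta^{alt}$ if $\sigma_0^2=\sigma_1^2$.*

2. *Let $\Theta_0$ consist of these $\theta$ with $\operatorname{Var}g(X_i)\le s^2$ and $\sigma_d^2(x)\le\bar\sigma^2$ for all $d,x$. Then*
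$$\sup_{\Theta_0}R(\delta^{alt},\theta)=\inf_\rho\sup_{\Theta_0}R(\rho,\theta)=\frac{s^2+4\bar\sigma^2}n.$$

3. *Consider a prior under which $f^0,f^1$ are uncorrelated, with mean zero and covariance kernel $\exp(-|v(x)-v(x')|)$, and the expected outcome variance is a constant. Then $\delta^{alt}(X)$ and its complement are almost surely the only assignments minimizing Bayesian risk given $X$.*

**Proof:** In claim 1, the last term of (8) is the same for the designs being compared, and lemma 2 evaluates the first term.

For claim 2, equations (4) and (8) give the upper bound for $\delta^{alt}$. For the lower bound, fix any design, set both variances to $\bar\sigma^2$, and take
$$g=g_j=s\sqrt2\cos\big(2\pi jF(v(\cdot))\big).$$
For $i\ne l$, the variables $g_j(X_i)g_j(X_l)$, $j=1,2,\dots$, are orthogonal with equal norms. By Bessel's inequality, $E[z_iz_lg_j(X_i)g_j(X_l)]\to0$. The risk therefore tends to $(s^2+4\bar\sigma^2)/n$.

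Claim 3 uses the classical argument for convex correlograms (cf. Hájek, 1959). Up to an additive constant and a positive factor, Bayesian risk given $X$ equals
$$\sum_{i,l}z_iz_le^{-|V_i-V_l|}=\int_0^\infty\!\!\int_{\mathbb R}\Big(\sum_iz_i\mathbf 1(t\le V_i\le t+h)\Big)^2dt\;e^{-h}\,dh.$$
The square is at least 1 if the window contains an odd number of units, and at least 0 otherwise. Alternation attains these bounds in every window. Any other assignment gives two adjacent units the same treatment, and does strictly worse on the windows containing only those two. Such windows have positive measure. □

**Remark:** The coin in $\rho^{alt}$ can be replaced by the convention $D_1=1$. The rank of unit 1 is uniform and independent of the sorted data, so the risk is unchanged. The resulting deterministic design dominates complete randomization and does not depend on $P$. Its two groups do not depend on the order of the rows, though their labels do.

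## 6. WHY THE CONDITIONS ARE NEEDED

In this section covariates lie in $[0,1]$ and $\mathbf x_S$ has distinct entries. Unless stated otherwise, $P$ is uniform, the loss is squared error, and the estimator is (7). Let $\theta_g$ be the model $Y_i^0=Y_i^1=g(X_i)/2$, for which $n^2r=(\sum_iz_ig(x_i))^2$.

The first result shows that claim 2 of theorem 1 fails for $k=1$. It also shows that claim 1 fails for $k=2$, even if equality of risks is weakened to an inequality.

**Proposition 1 (Number of hidden units)** *Let $n\ge2$.*

1. *Let $k=1$. Over $\{\theta_g:|g|\le1\}$, independent fair coins have worst-case risk $1/n$. Every deterministic design has worst-case risk at least*
$$\frac1n+\frac2{n^2}E|\epsilon_1+\dots+\epsilon_{n-1}|,$$
*where the $\epsilon_i$ are independent uniform signs.*
2. *Let $k=2$. There is a design $\rho$ such that no deterministic $\delta$ satisfies $R(\delta,\theta_g|\mathbf x_S)\le R(\rho,\theta_g|\mathbf x_S)$ for all bounded $g$.*

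**Proof:** For claim 1, the statement about coins is immediate. Let unit $n$ be hidden, and let the design be deterministic, so that all $z_i$ are functions of $x_n$. Set $g(x_i)=\epsilon_i$ for $i<n$. At every other point $x_n$, choose $g(x_n)=\pm1$ so that $z_ng(x_n)\sum_{i<n}z_i\epsilon_i\ge0$. Then
$$n^2R=E\Big(\Big|\sum_{i<n}z_i\epsilon_i\Big|+1\Big)^2.$$
Averaging over the $\epsilon_i$ gives the bound.

For claim 2, let units 1 and 2 be hidden, and let $g$ vanish at the entries of $\mathbf x_S$. Then
$$n^2R(\rho,\theta_g|\mathbf x_S)=2\int g^2+2\iint K_\rho(x,x')g(x)g(x')\,dx\,dx',$$
where $K_\rho$ is the symmetrization of $E[z_1z_2|X_1=x,X_2=x',X_S=\mathbf x_S]$. Let $A=[0,1/2)$. Choose $\rho$ with $K_\rho=-1$ on $A^2\cup(A^c)^2$ and $K_\rho=1/2$ elsewhere.

If $\delta$ satisfied the inequalities, $K_\rho-K_\delta$ would be a positive semidefinite kernel. It is pointwise nonpositive on $A^2$ and $(A^c)^2$, so testing with $\mathbf 1_A$ and $\mathbf 1_{A^c}$ shows that it vanishes almost everywhere there. By the Cauchy–Schwarz inequality it then vanishes almost everywhere on $A\times A^c$. But $K_\delta$ only takes the values $-1,0,1$. □

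Next, the polynomials of degree less than $k$ are the only continuous functions $\ell\ge0$ for which (1) can be achieved for all designs and linear estimators.

**Proposition 2 (Loss function)** *Let $k\ge1$, and let $\ell\ge0$ be continuous and not a polynomial of degree less than $k$. There are a linear estimator and a design $\rho$ such that, for the loss $\ell(\widehat\beta-\beta)$, no deterministic design satisfies (1) for all $\theta$ with bounded outcomes.*

**Proof:** A continuous function all of whose $k$-th order mixed differences vanish is a polynomial of degree less than $k$ (Fréchet, 1909). Hence there are $b,t_1,\dots,t_k$ with
$$\Delta=\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}\,\ell\Big(b+\sum_{j\in I}t_j\Big)\ne0.$$
Let $\widehat\beta=b+\sum_iD_iY_i$. Let $\rho$ treat everybody with an irrational probability $\alpha$, and nobody otherwise.

Take disjoint sets $A_1,\dots,A_k$ avoiding the entries of $\mathbf x_S$, and let $N_j$ count the treated units in $A_j$. In the model $Y_i^0=Y_i^1=\sum_{j\in I}t_j\mathbf 1_{A_j}(X_i)$, the loss is $\ell(b+\sum_{j\in I}t_jN_j)$. The alternating sum of these losses over $I$ is zero if some $N_j=0$. Otherwise all $N_j=1$, and the sum equals $\Delta$.

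The risk function therefore determines the probability that all $N_j=1$. This probability is $\int_{A_1\times\dots\times A_k}\nu$, where $\nu(\mathbf x_H)$ is the sum, over the $k!$ orderings of $\mathbf x_H$, of the probability that all hidden units are treated. Varying the $A_j$ determines $\nu$ almost everywhere. For $\rho$ we have $\nu=k!\,\alpha$, whereas $\nu$ is an integer for a deterministic design. □

Finally, strict improvement is not always possible, and exact replication cannot dispense with all knowledge of $P$. For even $n\ge4$, call $\rho$ a *pair design* if it treats exactly one unit in each of the pairs of ranks $(1,2),(3,4),\dots$.

**Proposition 3 (Admissibility, and knowledge of $P$)** *Let $S=\emptyset$, and let $\theta$ range over the models with finite second moments.*

1. *For any atomless $P$ and any pair design $\rho$, if a design $\rho'$ satisfies $R(\rho',\theta)\le R(\rho,\theta)$ for all $\theta$, then equality holds for all $\theta$.*
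2. *There is a pair design $\rho$ such that no single deterministic design satisfies these inequalities for every $P$ with a density.*

**Proof:** The map $Q(g)=R(\rho,\theta_g)-R(\rho',\theta_g)$ is a bounded nonnegative quadratic form on $L^2(P)$. For $g=\mathbf 1_{[0,t]}$, a pair design makes $|\sum_iz_ig(X_i)|$ as small as parity permits, so $Q(g)=0$. The zeros of such a form are a closed subspace, and these indicators span a dense subspace. Hence $Q\equiv0$.

By (8), the remaining difference of risks has the form $\int u\,(\sigma_1^2-\sigma_0^2)\,dP$, with $u$ not depending on $\theta$. It changes sign when the two variance functions are exchanged. Being nonnegative for all $\theta$, it must vanish.

For claim 2, let $\rho$ give the units of ranks 1 and 3 the same treatment with a fixed irrational probability $\alpha$. Suppose that $\delta$ satisfies the inequalities for every $P$ with a density. For a polynomial $g$ with rational coefficients, let $\phi_g(\mathbf x)$ be the difference between the risks of $\delta$ and $\rho$ under $\theta_g$, given $X=\mathbf x$. By claim 1, $\int\phi_g\,dP^n=0$ for all these $P$.

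Take $P$ to be a mixture of uniform distributions on $n$ arbitrary intervals, and extract the coefficient of the product of the mixture weights. This shows that the symmetrization of $\phi_g$ vanishes almost everywhere. Choose an $\mathbf x$ with distinct entries at which it vanishes for all these countably many $g$. The vectors $(g(x_i))_i$ are dense in $\mathbb R^n$, so we may compare coefficients of the two quadratic forms. Under $\delta$, the product of the signs at ranks 1 and 3 must then average to $2\alpha-1$ over the $n!$ orderings of $\mathbf x$. But that average is rational. □

## 7. FREQUENTIST INFERENCE

We return to the setting of section 5. Alternation is at least as good as complete randomization for exponential moments, too. Let $W_i=(X_i,Y_i^0,Y_i^1)$ and $ATE=E[Y_i^1-Y_i^0]$.

We use a theorem of Wagner and Welzl (2001), in the form given by Hayakawa et al. (2021, theorem 8). Let $\xi_1,\xi_2,\dots$ be i.i.d. in $\mathbb R^m$, and suppose that $\operatorname{conv}\{\xi_1,\dots,\xi_m\}$ contains the origin with probability zero. Then $\operatorname{conv}\{\xi_1,\dots,\xi_{m+1}\}$ contains it with probability at most $2^{-m}$.

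**Theorem 3 (Exponential bounds for alternation)** *Under assumption 1 and the design $\rho^{alt}$, for all positive integrable functions $a$ and $b$,*
$$E\Big[\prod_{i:D_i=1}a(W_i)\prod_{i:D_i=0}b(W_i)\Big]\le\big(Ea(W_1)\cdot Eb(W_1)\big)^{n/2}.\tag{9}$$
*Equality holds under $\rho^{CR}$. If outcomes lie in $[0,1]$, then under $\rho^{alt}$*
$$\Pr\big(|\widehat\beta-ATE|\ge t\big)\le2\exp(-nt^2/2)\quad\text{for all }t>0.\tag{10}$$
*Under $\delta^{alt}$, (10) holds with 4 in place of the leading factor 2.*

**Proof:** Equality under $\rho^{CR}$ follows from independence. For (9), normalize $Ea=Eb=1$. Define an auxiliary distribution under which the pairs $(W_i,z_i)$ are i.i.d. and $z_i$ is a uniform sign. Relative to its original law, $W_i$ has density $a$ given $z_i=1$, and density $b$ given $z_i=-1$. The auxiliary probability that the signs alternate along the sorted $V_i$ equals $2^{1-n}$ times the left side of (9).

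Put $\xi_i=z_i\,(1,V_i,\dots,V_i^{n-2})\in\mathbb R^{n-1}$. The $V_i$ are almost surely distinct, so any $n-1$ of these vectors are linearly independent, and their convex hull misses the origin. By Lagrange interpolation,
$$\sum_i\frac{(1,V_i,\dots,V_i^{n-2})}{\prod_{l\ne i}(V_i-V_l)}=0.$$
The denominators alternate in sign along the sorted $V_i$. If the $z_i$ also alternate, the origin therefore lies in $\operatorname{conv}\{\xi_1,\dots,\xi_n\}$. By the cited theorem with $m=n-1$, this has probability at most $2^{1-n}$. This proves (9).

Now take $a=\exp(2\lambda Y_i^1/n)$ and $b=\exp(-2\lambda Y_i^0/n)$. By (9) and Hoeffding's lemma,
$$E\exp\big(\lambda(\widehat\beta-ATE)\big)\le\exp\big(\lambda^2/(2n)\big).$$
Markov's inequality with $\lambda=\pm nt$ gives (10). Since $\rho^{alt}$ uses $\delta^{alt}$ with probability one half, any event is at most twice as likely under $\delta^{alt}$. □

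**Remark:** For outcomes in $[0,1]$, the interval $\widehat\beta\pm\sqrt{2\log(4/\alpha)/n}$ thus covers the $ATE$ with probability at least $1-\alpha$ under an anonymous deterministic design. Coverage is over repeated samples, and requires no smoothness of $f^0$ or $f^1$.

## 8. CONCLUSION

Whether an experimenter needs to randomize depends on how much nature knows about her sample. For squared error loss and linear estimators, randomization can strictly reduce worst-case risk if nature sees the covariates of all units, or of all but one. With two hidden units, deterministic designs come arbitrarily close in bounded problems, but cannot always match a randomized design exactly. With three or more, they reproduce the whole risk function of any design, and the optimality of deterministic assignment no longer rests on a prior.

The exact construction is an existence result, and we leave its efficient computation open. For the comparison with complete randomization, sorting the units and alternating treatments is enough.
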